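# Exact Approximation Thresholds for Robust Assortment Optimization Under the Multinomial Logit Choice Model with Uncertain Customer Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained assortment optimization in a market with multiple customer types, each choosing according to a multinomial logit model. The proportion of each type is known only up to an additive error $\epsilon$, and the objective is the worst case expected revenue. For $\epsilon=1$, a theorem of Rusmevichientong and Topaloglu shows that a revenue-ordered assortment is optimal. We determine how much of this tractability survives for every fixed rational $\epsilon\in(0,1)$, when the number of types is part of the input.

We identify a number $\tau(\epsilon)$, between $2+\ln(1/\epsilon)$ and $3+\ln(1/\epsilon)$, such that every approximation factor above $\tau(\epsilon)$ is achievable in polynomial time and every factor below it is NP-hard. The threshold equals 3 throughout $1/2\le\epsilon<1$, so the exact solution at $\epsilon=1$ does not extend, even approximately, to nearby radii. We also find the exact worst case ratio of revenue-ordered assortments. It matches the threshold when $\epsilon\ge1/2$, but grows like $1/\epsilon$ for small $\epsilon$. Both guarantees carry over to single leg capacity allocation when the proportions may change adversarially from period to period.

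## 1. Introduction

Revenue management models commonly describe a market as a collection of customer types, each with its own multinomial logit model. The difficulty of choosing an assortment then depends on what the firm knows about the proportions of the types. If it knows them exactly, then it faces a mixture of logits, for which no constant factor approximation is possible under standard complexity assumptions (Désir et al., 2022). If it knows nothing about them and protects against the worst case, then the problem is easy. Rusmevichientong and Topaloglu (2012) show that it is optimal to offer all products whose revenues exceed a cutoff. Such assortments are called revenue-ordered.

Most firms are between these extremes. To accommodate them, Rusmevichientong and Topaloglu let each proportion deviate from its estimate by at most $\epsilon$. They average the preference weights of the types using these proportions, and solve the robust problem for the resulting single logit model. Their experiments, however, evaluate an assortment by its revenue in the actual market, which is the average of the revenues from the types. The two worst case objectives agree at $\epsilon=1$, but not in general. In this paper, we keep their set of proportions and ask how well the worst case revenue in the actual market can be optimized.

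We consider the static problem in Section 3. Our main result gives the exact approximation threshold $\tau(\epsilon)$ for each fixed rational $\epsilon\in(0,1)$, with an arbitrary number of types and no constraints on the assortment (Theorem 3.3). The algorithm compares the revenue-ordered assortments with assortments tailored to the few types whose estimated proportions exceed $\epsilon$. Its running time is polynomial for fixed $\epsilon$. The matching lower bound embeds a packing problem and a covering problem in the same market. We also compute the worst case ratio of the best revenue-ordered assortment (Corollary 3.9). The following table compares the two quantities. Its first row is the result of Rusmevichientong and Topaloglu.

| Radius | Approximation threshold | Worst case ratio of revenue-ordered assortments |
|---|---|---|
| $\epsilon=1$ | $1$ | $1$ |
| $1/2\le\epsilon<1$ | $3$ | $3$ |
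| $1/3\le\epsilon<1/2$ | $4-\epsilon$ | $5-\epsilon$ |
| $1/4\le\epsilon<1/3$ | $9/2-2\epsilon$ | $13/2-2\epsilon$ |
| $\epsilon\to0$ | $\ln(1/\epsilon)+O(1)$ | $1/\epsilon+\ln(1/\epsilon)+O(1)$ |

The same methods give the threshold when all estimated proportions are equal. They also show that, for fixed $k\ge2$, maximizing the average revenue of the $k$ worst types has threshold $1+\frac12+\dots+\frac1k$ (Theorem 3.6). For a general compact convex set of proportions, revenue-ordered assortments are optimal on every instance if and only if the set is a face of the probability simplex (Corollary 3.8). In Section 4, we extend the two guarantees in the table to the allocation of a fixed inventory over time, against an adversary who chooses new proportions in each period.

The main message is that uncertainty about the proportions helps computation by an amount that can be measured exactly. Any fixed positive radius makes a constant factor possible. Unless P = NP, no radius below one allows a factor better than three.

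## 2. Literature Review

Talluri and van Ryzin (2004) establish the optimality of revenue-ordered assortments under a known logit model. Rusmevichientong and Topaloglu (2012) extend it to the worst case over any compact set of logit models. We refer to their results by the numbering in the September 2011 manuscript.

For mixtures with known proportions, Rusmevichientong et al. (2014) prove NP-hardness with two types. They also bound the loss of revenue-ordered assortments in terms of the number of types, the number of products and the spread of the revenues. Berbeglia and Joret (2020) give tight bounds for all regular choice models, and Aouad et al. (2018) prove nearly matching hardness for ranking-based models. Désir et al. (2022) rule out a factor of $G^{1-\delta}$ for mixtures of $G$ logits, under a standard complexity assumption. For a fixed number of types, approximation schemes are available (Mittal and Schulz, 2013; Désir et al., 2022). In all of this work, either the guarantee depends on the instance or the number of types is bounded. Our factors depend only on $\epsilon$.

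Robust formulations have been studied for product line design (Bertsimas and Mišić, 2017), worst case conditional value-at-risk (Li and Ke, 2019), the Markov chain model (Désir et al., 2024), ranking-based models (Sturt, 2021), randomized assortments (Wang et al., 2024) and learning from observational data (Lu et al., 2026). To our knowledge, neither a constant factor approximation nor a sharp lower bound was known for logit mixtures with proportions in a box of radius $\epsilon\in(0,1)$.

We borrow several ideas. Lemma 3.1 is the usual linearization of the logit revenue, which Rusmevichientong and Topaloglu use in their Theorem 3.8. Sums of relative decrements, like the one defining our threshold, appear in Theorem 3.3 of Berbeglia and Joret (2020). The instances in our Theorem 3.7 are in the spirit of the tight examples in that paper and in Rusmevichientong et al. (2014). Our lower bound uses one constraint for each clique of a graph together with Ramsey's theorem, a device from the work of Chekuri and Khanna (2004) on multidimensional packing.

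## 3. A Static Model: Robust Assortment Optimization with Uncertain Proportions

There are $n$ products, indexed by $\mathcal A=\{1,\dots,n\}$, with revenues $r_1\ge\dots\ge r_n>0$. There are $G$ customer types. Type $g$ has positive preference weights $\boldsymbol v^g=(v^g_1,\dots,v^g_n)$, and its no purchase weight is normalized to one. If we offer $S\subseteq\mathcal A$, then a customer with weights $\boldsymbol v$ buys product $i\in S$ with probability $\phi_i(S,\boldsymbol v)=v_i/(1+\sum_{j\in S}v_j)$. The expected revenue from this customer is $f(S,\boldsymbol v)=\sum_{i\in S}r_i\phi_i(S,\boldsymbol v)$.

Let $\Delta_G$ be the probability simplex, and let $\Lambda\subseteq\Delta_G$ be a nonempty compact set of possible proportions. We consider the problem

$$R^*=\max_{S\subseteq\mathcal A}R(S),\qquad R(S)=\min_{\boldsymbol\lambda\in\Lambda}\sum_{g=1}^G\lambda_g f(S,\boldsymbol v^g).\tag{ROBUST MIXTURE}$$

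Unless stated otherwise, $\Lambda$ is the set used in Example 3.10 of Rusmevichientong and Topaloglu (2012),

$$\Lambda=\{\boldsymbol\lambda\in\Delta_G:\ |\lambda_g-\theta_g|\le\epsilon\text{ for all }g\}.$$

The radius $\epsilon\in(0,1)$ is a fixed rational number. The revenues, the weights and the estimate $\boldsymbol\theta\in\Delta_G$ form the rational input. For a given $S$, we can compute $R(S)$ by linear programming.

An algorithm has *factor* $\alpha$ if it always returns an assortment with $R(S)\ge R^*/\alpha$. A problem has *threshold* $\tau$ if every factor above $\tau$ is achievable in polynomial time, and no factor below $\tau$ is achievable in polynomial time unless P = NP.

Let $R^{\rm RO}=\max_iR(\{1,\dots,i\})$ be the value of the best revenue-ordered assortment. For a set $E$ of types, let $\nu(E)=\min_{\boldsymbol\lambda\in\Lambda}\sum_{g\in E}\lambda_g$ be its smallest possible share of the market.

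**Lemma 3.1 (What Does a Revenue Cutoff Guarantee?).** *For any compact $\Lambda$, any $S\subseteq\mathcal A$ and any $t>0$,*
$$R^{\rm RO}\ge t\,\nu(\{g:f(S,\boldsymbol v^g)\ge t\}).$$

*Proof.* We have $f(S,\boldsymbol v)\ge t$ if and only if $\sum_{i\in S}v_i(r_i-t)\ge t$. For every $\boldsymbol v$, the assortment $\{i:r_i\ge t\}$ maximizes the left side. This assortment therefore earns at least $t$ from each type from which $S$ does, and a nonnegative amount from the others. $\square$

We now define the threshold. Let $N=\lceil1/\epsilon\rceil-1$, so that $N\epsilon<1\le(N+1)\epsilon$. A *ladder* with $\ell$ steps, where $0\le\ell\le N$, is a sequence $1=M_0>M_1>\dots>M_\ell\ge0$ whose *gaps* $M_{j-1}-M_j$ are all at least $\epsilon$. Set

$$h(M)=\sum_{j=1}^{\ell}\frac{M_{j-1}-M_j}{M_{j-1}},\qquad \beta(\epsilon)=\max_{\text{ladders }M}h(M),\qquad \tau(\epsilon)=2+\beta(\epsilon).$$

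The maximum exists by compactness. The next lemma is proved in Appendix A.

**Lemma 3.2 (Properties of Ladders).**

(a) *For every $\delta>0$, there is a rational ladder with exactly $N$ steps such that $M_N>0$, all gaps lie in $(\epsilon,2\epsilon]$, and $h(M)\ge\beta(\epsilon)-\delta$.*

(b) *We have $\ln(1/\epsilon)\le\beta(\epsilon)\le1+\ln(1/\epsilon)$.*

(c) *For $N=1,2,3$, the value of $\beta(\epsilon)$ is $1$, $2-\epsilon$ and $5/2-2\epsilon$, respectively.*

The following theorem is our main result. We prove its two parts in Sections 3.1 and 3.2.

**Theorem 3.3 (The Threshold is $\tau(\epsilon)$).** *Fix a rational $\epsilon\in(0,1)$ and any $\eta\in(0,1)$.*

(a) *The ROBUST MIXTURE problem has a polynomial time algorithm with factor $\tau(\epsilon)+\eta$.*

(b) *Unless P = NP, it has no polynomial time algorithm with factor $\tau(\epsilon)-\eta$, even on instances with only $N+2$ distinct revenues.*

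### 3.1 An Approximation Algorithm

Let $b_g=\max\{\theta_g-\epsilon,0\}$, so that $\lambda_g\ge b_g$ for all $\boldsymbol\lambda\in\Lambda$. We call type $g$ *heavy* if $b_g>0$. Each heavy type has $\theta_g>\epsilon$, so there are at most $N$ of them. The next lemma separates the revenue earned on their guaranteed shares from the rest.

**Lemma 3.4 (Splitting the Optimal Revenue).** *Let $S^*$ be optimal and let $y_g=f(S^*,\boldsymbol v^g)$. There is a ladder $M$, each of whose gaps equals $\theta_g+\epsilon$ for some $g$, such that*
$$R^*\le(1+h(M))\,R^{\rm RO}+\sum_{g=1}^Gb_gy_g.$$

*Proof.* Index the types so that $0<y_1\le\dots\le y_G$. Let $p$ be the smallest index for which
$$\sum_{g\le p}(\theta_g+\epsilon)+\sum_{g>p}b_g\ge1.$$
The inequality fails for $p=0$ and holds for $p=G$, so $1\le p\le G$. Set $\lambda_g=\theta_g+\epsilon$ for $g<p$ and $\lambda_g=b_g$ for $g>p$. Choose $\lambda_p$ so that the entries sum to one. By the choice of $p$, we have $b_p<\lambda_p\le\theta_p+\epsilon$. Hence $\boldsymbol\lambda\in\Lambda$.

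For $j=0,\dots,p-1$, let $M_j=1-\sum_{g\le j}(\theta_g+\epsilon)$. Since $M_{p-1}\ge\lambda_p>0$, we have $(p-1)\epsilon<1$. Thus $M$ is a ladder with $p-1\le N$ steps.

For $j\le p$, every vector in $\Lambda$ gives the types $j,\dots,G$ a total share of at least $M_{j-1}$. Lemma 3.1 with $t=y_j$ then gives $y_j\le R^{\rm RO}/M_{j-1}$. Therefore,
$$R^*\le\sum_{g=1}^G\lambda_gy_g\le\sum_{j<p}\frac{M_{j-1}-M_j}{M_{j-1}}R^{\rm RO}+\frac{\lambda_p}{M_{p-1}}R^{\rm RO}+\sum_{g>p}b_gy_g.$$
The result follows because $\lambda_p\le M_{p-1}$. $\square$

We handle the heavy types with the known rounding technique for a fixed number of types (Mittal and Schulz, 2013; Désir et al., 2022). Appendix B proves the form that we need.

**Lemma 3.5 (A Few Types are Easy).** *Fix an integer $k$ and $\eta\in(0,1)$. Given at most $k$ types, we can compute in polynomial time a family $\mathcal F$ of assortments with the following property. For every $S\subseteq\mathcal A$, some $S'\in\mathcal F$ satisfies $f(S',\boldsymbol v^g)\ge f(S,\boldsymbol v^g)/(1+\eta)$ for all of the given types.*

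*Proof of Theorem 3.3(a).* Compute $\mathcal F$ for the heavy types. Among the members of $\mathcal F$ and the revenue-ordered assortments, return an assortment $\hat S$ with the largest value of $R$. Clearly $R(\hat S)\ge R^{\rm RO}$. If $S'\in\mathcal F$ corresponds to $S^*$, then we also have
$$R(\hat S)\ge R(S')\ge\sum_gb_gf(S',\boldsymbol v^g)\ge\frac1{1+\eta}\sum_gb_gy_g.$$
Lemma 3.4 now gives $R^*\le(2+\beta(\epsilon)+\eta)R(\hat S)$. $\square$

### 3.2 A Matching Lower Bound: Packing and Covering in One Market

The preceding analysis divides the optimal revenue into as many as $N+2$ parts and credits the algorithm with only one of them. We now construct markets in which it is NP-hard to collect more than one.

We use two elementary facts. First, suppose that a customer gives total weight at least $W$ to the offered products with revenue at most $z$, and total weight at most $W'$ to the other offered products. Then
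$$f(S,\boldsymbol v)\le z+\frac{\sum_{i\in S}v_i\max\{r_i-z,0\}}{1+\sum_{i\in S}v_i}\le z+r_1\frac{W'}{W}.\tag{1}$$
Second, we may use zero weights in a construction. For $i\in S$, the derivative of $f$ in $v_i$ is $(r_i-f)/(1+\sum_{j\in S}v_j)$, which is at most $r_1$ in absolute value. Replacing all zero weights by $\delta/(nr_1)$ thus changes every $f(S,\boldsymbol v^g)$, and every $R(S)$, by at most $\delta$.

We reduce from two gap problems. Each is NP-hard under a polynomial time many-one reduction from satisfiability.

- **Independent set** (Håstad, 1999; Zuckerman, 2007). Fix $\sigma\in(0,1/2)$. Given a graph on $m$ vertices, distinguish the case where some independent set has at least $m^{1-\sigma}$ vertices from the case where every independent set has at most $m^\sigma$ vertices.
- **Set cover** (Bellare et al., 1993; see also Dinur and Steurer, 2014). Fix $L>1$. Given a set system and a positive integer $K$, distinguish the case where at most $K$ sets cover the ground set from the case where every cover has at least $LK$ sets.

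*Proof of Theorem 3.3(b).* **Constants.** Fix a rational $\delta\in(0,1/2)$, and take the ladder $M$ from Lemma 3.2(a). Write $c_j=M_{j-1}-M_j$ for its gaps, and set
$$b=\delta M_N,\qquad z_j=\frac1{M_{j-1}}\quad(j=1,\dots,N+1),\qquad z_{N+2}=\frac1b.$$
Then $1=z_1<\dots<z_{N+2}$. Choose an integer $B\ge z_{N+2}/\delta$, and let $L=B^2$ and $\sigma=1/(2L)$. All of these numbers depend only on $\epsilon$ and $\delta$.

Given a Boolean formula, apply both reductions to obtain a graph on $m$ vertices and a set system with parameter $K$. Let $q=\lceil m^{1-\sigma}\rceil$. Since $\sigma\le1/8$, we may assume that
$$2^L\sqrt m\le q/B^2.\tag{2}$$
Otherwise $m$ is bounded by a constant, and we can decide the formula by inspecting the graph.

**Products.** There are four kinds of products.

- For each $j=1,\dots,N$ and each vertex $u$, there is a *vertex product* $(j,u)$ with revenue $z_j$.
- For each set in the set system, there is a *set product* with revenue $z_{N+1}$.
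- There is one *anchor product*, with revenue $z_{N+1}$.
- There is one *premium product*, with revenue $z_{N+2}$.

**Types.** The types are as follows, with all unlisted weights equal to zero.

| Type | Preference weights |
|---|---|
| Step type $j$, for $j=1,\dots,N$ | $B/q$ on each product $(j,u)$ |
| Clique type $(j,P)$, for $j\le N$ and each clique $P$ of size $L$ | $B$ on the anchor product, and $1$ on $(j,u)$ for each $u\in P$ |
| Element type $e$, for each element $e$ of the ground set | $B$ on each set product whose set contains $e$ |
| Premium type | $B$ on the premium product, and $1/K$ on each set product |

We call the clique and element types *crowd types*, and include $N+1$ identical copies of each. There are at most $m^L$ cliques of size $L$, so the construction takes polynomial time.

Step type $j$ has estimated proportion $c_j-\epsilon\in(0,\epsilon]$. The premium type has estimated proportion $\epsilon+b$. The remaining mass, $M_N-b+(N-1)\epsilon>0$, is divided equally among all copies of the crowd types. Each copy receives at most $1/(N+1)\le\epsilon$.

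For $j\in\{1,\dots,N+1\}$ and a crowd type $w$, let $\boldsymbol\lambda^{j,w}$ be the vector that assigns

- $c_i$ to step type $i$, for each $i<j$;
- $b$ to the premium type;
- $(M_{j-1}-b)/(N+1)$ to each copy of $w$;
- zero to every other type.

The entries sum to one. Those in the first two groups differ from their estimates by exactly $\epsilon$. Every other entry lies in $[0,\epsilon]$, as does its estimate. Hence $\boldsymbol\lambda^{j,w}\in\Lambda$.

**The formula is satisfiable.** Take an independent set $I$ with $|I|\ge q$ and a cover with at most $K$ sets. Offer the products $(j,u)$ for all $j$ and all $u\in I$, the set products in the cover, the anchor product and the premium product.

Let $y_g$ equal $z_j$ for step type $j$, $z_{N+1}$ for a crowd type, and $z_{N+2}$ for the premium type. Each type $g$ gives total weight at least $B$ to the offered products with revenue $y_g$. It gives total weight at most one to the other offered products, because $|I\cap P|\le1$ for every clique $P$ and the cover has at most $K$ sets. Its revenue is therefore at least $y_gB/(B+2)\ge(1-2\delta)y_g$.

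Consider any $\boldsymbol\lambda\in\Lambda$. Its entries $\lambda_j$ for the step types satisfy $\lambda_j\le c_j$, and its entry $\lambda_{\rm pr}$ for the premium type satisfies $\lambda_{\rm pr}\ge b$. Thus,
$$\begin{aligned}
\sum_g\lambda_gy_g&=z_{N+1}-\sum_{j=1}^N\lambda_j(z_{N+1}-z_j)+\lambda_{\rm pr}(z_{N+2}-z_{N+1})\\
&\ge\sum_{j=1}^Nc_jz_j+(M_N-b)z_{N+1}+bz_{N+2}=h(M)+2-\delta.
\end{aligned}\tag{3}$$
It follows that $R^*\ge(1-2\delta)(\tau(\epsilon)-2\delta)$.

**The formula is unsatisfiable.** We show that $R(S)\le1+2\delta$ for every assortment $S$.

*Case 1: the set products in $S$ leave some element $e$ uncovered.* Element type $e$ then generates no revenue. Using $\boldsymbol\lambda^{1,e}$, we obtain $R(S)\le bz_{N+2}=1$.

*Case 2: the set products in $S$ form a cover.* There are then at least $B^2K$ of them. By (1), the premium type generates at most $z_{N+1}+z_{N+2}/B\le z_{N+1}+\delta$.

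Let $j\le N$ be the smallest index for which $S$ contains at least $q/B^2$ products of the form $(j,u)$. If there is no such index, let $j=N+1$. Each step type $i<j$ gives total weight less than $1/B$ to $S$, so it generates at most $z_i/B\le\delta$.

We claim that some crowd type $w$ generates at most $z_j+\delta$. If $j=N+1$, any element type will do. Suppose that $j\le N$, and let $s=\lfloor m^\sigma\rfloor$. The graph has no independent set of size $s+1$. By the Ramsey bound of Erdős and Szekeres (1935), any $\binom{s+L-1}{L-1}$ of its vertices contain a clique of size $L$. By (2),
$$\binom{s+L-1}{L-1}\le(s+1)^{L-1}\le2^L\sqrt m\le q/B^2.$$
Hence there is a clique $P$ of size $L=B^2$ with $(j,u)\in S$ for all $u\in P$. By (1), the clique type $w=(j,P)$ generates at most $z_j+z_{N+2}/B\le z_j+\delta$, which proves the claim.

Using $\boldsymbol\lambda^{j,w}$, together with $M_{j-1}z_j=1$ and $bz_{N+1}=\delta$, we obtain
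$$R(S)\le(1-M_{j-1})\delta+(M_{j-1}-b)(z_j+\delta)+b(z_{N+1}+\delta)\le1+2\delta.$$

**The gap.** After we make all weights positive, $R^*$ is at least $(1-2\delta)(\tau(\epsilon)-2\delta)-\delta$ for a satisfiable formula and at most $1+3\delta$ otherwise. For small enough $\delta$, the ratio of these bounds exceeds $\tau(\epsilon)-\eta$. Evaluating $R$ at the output of an algorithm with factor $\tau(\epsilon)-\eta$ would then decide satisfiability. $\square$

### 3.3 Equal Proportions and the $k$ Worst Types

The premium type above has a much larger estimated proportion than a crowd type. The next theorem shows that a smaller but still sharp barrier remains without this imbalance. Equal proportions are one of the two cases in the static experiments of Rusmevichientong and Topaloglu (2012).

**Theorem 3.6 (Thresholds for Symmetric Objectives).**

(a) *Fix a rational $\epsilon\in(0,1)$. On instances with $\theta_g=1/G$ for all $g$, the ROBUST MIXTURE problem has threshold*
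$$\kappa(\epsilon)=1+\sum_{j=0}^{N-1}\frac{\epsilon}{1-j\epsilon}.$$

(b) *Fix an integer $k\ge2$. On instances with $G\ge k$, maximizing the average of the $k$ smallest values among $f(S,\boldsymbol v^1),\dots,f(S,\boldsymbol v^G)$ has threshold $\kappa(1/k)=1+\frac12+\dots+\frac1k$. The best revenue-ordered assortment attains this factor.*

*Proof.* We begin with the algorithms. For (a), fix $\eta\in(0,1)$ and let $u=\epsilon+1/G$. Choose a constant $G_0\ge1/\epsilon$ such that, for all $G\ge G_0$, we have $Nu<1$ and $1+\sum_{j=0}^{N-1}u/(1-ju)\le\kappa(\epsilon)+\eta$. If $G\ge G_0$, then no type is heavy, and the ladder in Lemma 3.4 is $M_j=1-ju$ with at most $N$ steps. Hence $R^*\le(\kappa(\epsilon)+\eta)R^{\rm RO}$. If $G<G_0$, then applying Lemma 3.5 to all types gives factor $1+\eta$.

The objective in (b) is $R(S)$ with $\Lambda=\{\boldsymbol\lambda\in\Delta_G:\lambda_g\le1/k\text{ for all }g\}$. Let $y_1\le\dots\le y_G$ be the revenues of the types under an optimal assortment. For $j\le k$, we have $\nu(\{j,\dots,G\})\ge(k-j+1)/k$. Lemma 3.1 gives $y_j/k\le R^{\rm RO}/(k-j+1)$, and summing over $j\le k$ gives the stated factor.

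We prove the two lower bounds together, taking $\epsilon=1/k$ for (b). Use the products and types of Section 3.2 with the ladder $M_j=1-j\epsilon$, $j=0,\dots,N$, for which $1+h(M)=\kappa(\epsilon)$. Delete the premium type, and add copies of crowd types until $G\ge Nz_{N+1}/\delta$. Define $\boldsymbol\lambda^{j,w}$ as before, with $b$ replaced by zero and using $N+1$ of the copies of $w$. Its entries lie in $[0,\epsilon]$, and $1/G\le\epsilon$, so it is feasible in both problems.

Suppose that the formula is unsatisfiable. The argument in Case 2 used the cover only to control the premium type. It now applies to every $S$ and gives $R(S)\le1+\delta$.

Suppose that the formula is satisfiable. In both problems, each step type has proportion at most $\epsilon+1/G$. The calculation in (3), without the premium term, gives
$$\sum_g\lambda_gy_g\ge\kappa(\epsilon)-Nz_{N+1}/G\ge\kappa(\epsilon)-\delta.$$
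Thus $R^*\ge(1-2\delta)(\kappa(\epsilon)-\delta)$. Making the weights positive and taking $\delta$ small completes the proof. $\square$

For example, maximizing the revenue from the worst type is easy, whereas maximizing the average over the two worst types is NP-hard within any factor below $3/2$.

### 3.4 Revenue-Ordered Assortments and Operational Insights

We now measure the cost of using only revenue-ordered assortments. The results in this subsection need no complexity assumption. The first shows that Lemma 3.1 is a complete description of their worst case behavior.

**Theorem 3.7 (The Exact Loss from Revenue Ordering).** *Fix $G$ and a nonempty compact $\Lambda\subseteq\Delta_G$. The supremum of $R^*/R^{\rm RO}$ over all sets of products, revenues and preference weights is*
$$\rho(\Lambda)=\sup_{\boldsymbol y\in\mathbb R^G_{++}}\ \frac{\min_{\boldsymbol\lambda\in\Lambda}\sum_g\lambda_gy_g}{\max_{t>0}\ t\,\nu(\{g:y_g\ge t\})}.\tag{4}$$

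*Proof.* Taking $y_g=f(S^*,\boldsymbol v^g)$ and applying Lemma 3.1 gives $R^*/R^{\rm RO}\le\rho(\Lambda)$.

For the converse, fix $\boldsymbol y$ and let $t_1>\dots>t_m$ be its distinct values. Take $B\ge2$ and a positive $\delta$ smaller than every difference between these values. For each $l$, create a *regular* product with revenue $t_l$. For each $l\ge2$, create a *decoy* with revenue $t_l+\delta$. A type with $y_g=t_k$ has weight $B$ on regular product $k$, weight $B^l$ on decoy $l$ for each $l>k$, and zero weight elsewhere. Offering all regular products earns $y_gB/(B+1)$ from each type $g$.

Consider a revenue-ordered assortment $S$, and let $l$ index its last regular product. Then $S$ consists of regular products $1,\dots,l$, decoys $2,\dots,l$, and possibly decoy $l+1$. There are three cases.

- A type with $y_g<t_l$ has zero weight on every offered product, so it generates nothing.
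- A type with $y_g=t_l$ buys only products with revenue at most $t_l$.
- A type with $y_g>t_l$ has weight $B^l$ on decoy $l$, and total weight at most $B+\dots+B^{l-1}\le2B^{l-1}$ on products with higher revenue. By (1), it generates at most $t_l+\delta+2t_1/B$.

Therefore $R(S)\le t_l\,\nu(\{g:y_g\ge t_l\})+\delta+2t_1/B$. Making the weights positive, and letting $B\to\infty$ and $\delta\to0$, shows that the supremum of $R^*/R^{\rm RO}$ is at least the ratio in (4). $\square$

A *face* of $\Delta_G$ consists of all vectors supported on a given set of types. It describes a firm that knows which types are possible and nothing more.

**Corollary 3.8 (Revenue Ordering is Always Optimal Only on Faces).** *Let $\Lambda$ be nonempty, compact and convex. Then $R^{\rm RO}=R^*$ on every instance if and only if $\Lambda$ is a face of $\Delta_G$.*

*Proof.* Let $D$ be the set of types with positive proportion in some member of $\Lambda$. If $\Lambda$ is the face determined by $D$, then the numerator and denominator in (4) both equal $\min_{g\in D}y_g$.

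Otherwise, by convexity, $\Lambda$ omits the unit vector of some $g\in D$. By compactness, $u=\max_{\boldsymbol\lambda\in\Lambda}\lambda_g$ lies in $(0,1)$. Set $y_g=1$, and set all other entries to $1/(1-u)$. The numerator in (4) is $1+u$ and the denominator is $1$. $\square$

The "if" direction is the finite case of Theorem 3.2 in Rusmevichientong and Topaloglu (2012). The converse shows that their structural result extends to no other compact convex set of proportions. For the box, we can evaluate the loss.

**Corollary 3.9 (The Loss from Revenue Ordering Grows Like $1/\epsilon$).** *For $\epsilon\in(0,1)$, the supremum of $R^*/R^{\rm RO}$ over all instances with radius $\epsilon$ is $N+1+\beta(\epsilon)$.*

*Proof.* For a heavy type $g$, Lemma 3.1 with $t=y_g$ gives $b_gy_g\le R^{\rm RO}$. There are at most $N$ heavy types, so the upper bound follows from Lemma 3.4.

For the lower bound, take $\delta\in(0,1)$ and the ladder $M$ from Lemma 3.2(a). Continue the sequence by setting $M_{N+l}=\delta^lM_N$ for $l=1,\dots,N$ and $M_{2N+1}=0$. For $g=1,\dots,2N+1$, let
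$$\lambda_g^*=M_{g-1}-M_g,\qquad y_g=\frac1{M_{g-1}},\qquad 
\theta_g=\begin{cases}\lambda^*_g-\epsilon&\text{if }g\le N,\\ \lambda^*_g&\text{if }g=N+1,\\ \lambda^*_g+\epsilon&\text{if }g\ge N+2.\end{cases}$$
Then $\boldsymbol\theta\in\Delta_{2N+1}$ and $\boldsymbol\lambda^*\in\Lambda$. Every $\boldsymbol\lambda\in\Lambda$ has $\lambda_g\le\lambda^*_g$ for $g\le N$ and $\lambda_g\ge\lambda^*_g$ for $g\ge N+2$. Hence $\sum_{g>j}\lambda_g\ge M_j$ for all $j$, with equality at $\boldsymbol\lambda^*$.

It follows that the denominator in (4) is $\max_jy_{j+1}M_j=1$. Since $y_g$ is increasing in $g$, it also follows that $\boldsymbol\lambda^*$ attains the minimum in the numerator. That minimum is $h(M)+N(1-\delta)+1$, where $h(M)$ refers to the original $N$ steps. Letting $\delta\to0$ gives the result. $\square$

This ratio exceeds $\tau(\epsilon)$ by exactly $N-1$. Thus, for $1/2\le\epsilon<1$, no polynomial time method has a better guarantee than checking the $n$ revenue-ordered assortments, unless P = NP. For $\epsilon<1/2$, treating the heavy types separately gives a strictly better guarantee.

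These guarantees require us to choose the cutoff by evaluating $R$. The next example shows that choosing it by averaging the preference weights gives no bounded factor for our objective.

**Example 3.10 (Averaging the Preference Weights).** Fix $\epsilon\in(0,1)$ and $0<\xi<\min\{1/2,1-\epsilon\}$. Take two products with revenues $(1,2\xi)$. Take two types with $\boldsymbol v^1=(0,0)$, $\boldsymbol v^2=(1,1/\xi)$ and $\boldsymbol\theta=(1-\epsilon-\xi,\epsilon+\xi)$. The rule in Example 3.10 of Rusmevichientong and Topaloglu (2012) maximizes $\min_{\boldsymbol\lambda\in\Lambda}f(S,\lambda_1\boldsymbol v^1+\lambda_2\boldsymbol v^2)$.

Under both objectives, the worst case is $\lambda_2=\xi$. The rule values $\{1\}$, $\{2\}$ and $\{1,2\}$ at $\xi/(1+\xi)$, $\xi$ and $3\xi/(2+\xi)$, so it selects $\{1,2\}$. However, $R(\{1,2\})<3\xi^2$ and $R(\{1\})=\xi/2$. The ratio exceeds $1/(6\xi)$, which is unbounded as $\xi\to0$. All comparisons are strict, so they persist when the weights of the first type are small and positive.

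## 4. A Dynamic Model: Robust Capacity Allocation with Uncertain Proportions

We now allocate $C$ units of a resource over $T$ periods. One customer arrives in each period, and each sale consumes one unit. As in Section 4 of Rusmevichientong and Topaloglu (2012), an adversary moves in each period after seeing the assortment. Here the adversary chooses proportions from the box $\Lambda$. For an opportunity cost $d$, let
$$R(S;d)=\min_{\boldsymbol\lambda\in\Lambda}\sum_g\lambda_g\sum_{i\in S}\phi_i(S,\boldsymbol v^g)(r_i-d),\qquad Z(d)=\max_{S\subseteq\mathcal A}R(S;d).$$
Let $J_t(x)$ be the optimal worst case revenue from period $t$ onward with $x$ units. By robust dynamic programming (Iyengar, 2005),
$$J_t(x)=J_{t+1}(x)+Z\big(J_{t+1}(x)-J_{t+1}(x-1)\big),\tag{DYNAMIC MIXTURE}$$
with $J_t(0)=0$ and $J_{T+1}(x)=0$. A standard comparison argument shows that the static approximation losses do not compound over time.

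**Theorem 4.1 (The Guarantees Persist Over Time).** *Fix a rational $\epsilon\in(0,1)$ and any $\eta\in(0,1)$. In time polynomial in $C$, $T$ and the input size, we can compute*

(a) *a policy with worst case total expected revenue at least $J_1(C)/(\tau(\epsilon)+\eta)$, and*

(b) *a policy that offers only revenue-ordered or empty assortments, with worst case total expected revenue at least $J_1(C)/(N+1+\beta(\epsilon))$.*

*As guarantees for all $C$ and $T$, the factor in (a) cannot be reduced below $\tau(\epsilon)$ unless P = NP, and the factor in (b) cannot be reduced.*

*Proof.* Let $d\ge0$. Removing from $S$ all products with $r_i\le d$ does not decrease $\sum_{i\in S}\phi_i(S,\boldsymbol v^g)(r_i-d)$ for any type. Thus $Z(d)$ is the value of a static instance with positive revenues $r_i-d$, or zero if no product remains. Let $\alpha$ be the factor in (a) or (b). Theorem 3.3(a) or Corollary 3.9 provides an assortment $S(d)$ of the required kind with $\alpha R(S(d);d)\ge Z(d)$.

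Set $U_t(0)=U_{T+1}(x)=0$, and define
$$U_t(x)=\max\{U_t(x-1),\ U_{t+1}(x)+R(S(d);d)\},\qquad d=U_{t+1}(x)-U_{t+1}(x-1).$$
Each $U_t$ is nondecreasing, so $d\ge0$ throughout. Each $U_t(x)$ is an affine function of the values of $U_{t+1}$, with coefficients determined by an assortment and a vertex of $\Lambda$. A common denominator for these values therefore grows by polynomially many bits per period, and the recursion takes polynomial time.

Consider the policy that permanently sets aside one unit as long as the first term in the maximum is strictly larger, and then offers $S(d)$ for the resulting state if any units remain. By backward induction, it earns at least $U_t(x)$ in expectation against every adversary.

Since $Z$ is nonincreasing, $\alpha\ge1$ and $d\ge0$, we have
$$\alpha U_t(x)\ge\alpha U_{t+1}(x)+Z(d)\ge\alpha U_{t+1}(x)+Z(\alpha d).$$
The right side is the operator in DYNAMIC MIXTURE applied to $\alpha U_{t+1}$. This operator is monotone, because it is a maximum of minima of expected current revenue plus expected continuation value. Backward induction gives $\alpha U_t(x)\ge J_t(x)$, which proves (a) and (b).

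The final statement follows from Theorem 3.3(b) and Corollary 3.9, since $C=T=1$ is the static problem. $\square$

## 5. Conclusions

We determined the approximation threshold for robust assortment optimization when the proportions of logit customer types lie in a box of fixed radius. The threshold jumps from one to three as soon as the radius falls below one, and then grows only logarithmically as the radius shrinks. For radii of at least one half, revenue-ordered assortments have the best guarantee available in polynomial time, unless P = NP. For smaller radii, a better guarantee comes from also planning for the largest customer segments.

Several questions remain. The exponent in our running time grows with $1/\epsilon$, and it would be useful to know which factors are achievable without this dependence. Our hard instances have many types and widely dispersed preference weights, so they do not conflict with the good empirical performance of revenue-ordered assortments. Sharp thresholds under bounded dispersion would help explain that performance. Finally, our dynamic lower bounds come from instances in which capacity does not bind. We do not know the threshold when $C$ is much smaller than $T$.

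## A. Appendix: Proof of Lemma 3.2

**Part (a).** We first show that a ladder $M$ with $\ell<N$ steps can be replaced by one with $\ell+1$ steps without decreasing $h$. Define $M'_0=1$ and
$$M'_j=\min\{1-j\epsilon,\ M_{j-1}\},\qquad j=1,\dots,\ell+1.$$
The first gap is $\epsilon$. Both arguments of the minimum decrease by at least $\epsilon$ as $j$ increases by one, so the other gaps are at least $\epsilon$. Also, $M'_{\ell+1}\ge0$ because $(\ell+1)\epsilon<1$. Thus $M'$ is a ladder.

Let $a_j=M_{j-1}-M'_j\ge0$, and note that $a_1=\epsilon$. Suppose that $j\le\ell$ and $a_j>0$. Then $M'_j=1-j\epsilon$. Since both $M_{j-1}$ and $M'_{j-1}$ are at most $1-(j-1)\epsilon$,
$$\frac{M_j}{M_{j-1}}\le1-\frac{\epsilon}{M_{j-1}}\le\frac{1-j\epsilon}{1-(j-1)\epsilon}\le\frac{M'_j}{M'_{j-1}}.$$
Hence, for every $j=1,\dots,\ell$, whether or not $a_j$ is zero,
$$\frac{M'_{j+1}}{M'_j}-\frac{M_j}{M_{j-1}}=\frac{a_jM_j}{M'_jM_{j-1}}-\frac{a_{j+1}}{M'_j}\le\frac{a_j}{M'_{j-1}}-\frac{a_{j+1}}{M'_j}.$$
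The right sides telescope to at most $a_1/M'_0=\epsilon$. Therefore,
$$h(M')-h(M)=\epsilon-\sum_{j=1}^{\ell}\left(\frac{M'_{j+1}}{M'_j}-\frac{M_j}{M_{j-1}}\right)\ge0.$$

It follows that some optimal ladder has exactly $N$ steps. Choose $u\in(\epsilon,1/N)$. Take a convex combination of this optimal ladder with the ladder $(1-ju)_{j=0}^N$, giving the latter a small positive weight. The result has $M_N>0$, all gaps greater than $\epsilon$, and value greater than $\beta(\epsilon)-\delta$. These strict inequalities persist under a small perturbation that makes the entries rational. Finally, each gap is at most $1-(N-1)\epsilon\le2\epsilon$.

**Part (b).** The ladder $M_j=1-j/N$ has value $\sum_{j=1}^N1/j\ge\ln(N+1)\ge\ln(1/\epsilon)$. For the upper bound, consider a ladder with $\ell\ge1$ steps. The last term of $h$ is at most one. Each earlier term is at most $\ln(M_{j-1}/M_j)$, and these logarithms sum to $\ln(1/M_{\ell-1})\le\ln(1/\epsilon)$.

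**Part (c).** By the proof of (a), we may use exactly $N$ steps. It is optimal to take $M_N=0$ and, when $N\ge2$, to take $M_{N-1}=\epsilon$. This gives the values for $N=1$ and $N=2$. For $N=3$, it remains to maximize $3-M_1-\epsilon/M_1$ over $2\epsilon\le M_1\le1-\epsilon$. Since $\epsilon\ge1/4$, we have $2\epsilon\ge\sqrt\epsilon$, so this function is decreasing on the interval. Its maximum is $5/2-2\epsilon$. $\square$

## B. Appendix: Proof of Lemma 3.5

By decreasing $\eta$ if necessary, we may take it to be rational. Let $\gamma=1+\eta/(4n)$. For each given type $g$, the revenue $f(S,\boldsymbol v^g)$ has numerator $\sum_{i\in S}r_iv_i^g$ and denominator $1+\sum_{i\in S}v^g_i$. The *signature* of a nonempty assortment lists the base $\gamma$ logarithms of these at most $2k$ numbers, each rounded down to an integer. The empty assortment has a signature of its own. Each coordinate takes polynomially many values, so for fixed $k$ there are polynomially many signatures.

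Let $\mathcal F_0=\{\varnothing\}$. For $i=1,\dots,n$, form the assortments $S$ and $S\cup\{i\}$ for all $S\in\mathcal F_{i-1}$. Let $\mathcal F_i$ keep one of these assortments for each signature that occurs.

We claim that every $S\subseteq\{1,\dots,i\}$ has a representative in $\mathcal F_i$ whose numerators are at least $\gamma^{-i}$ times those of $S$, and whose denominators are at most $\gamma^i$ times those of $S$. This is clear for $i=0$. For the inductive step, take the representative of $S\setminus\{i\}$ in $\mathcal F_{i-1}$, and add product $i$ to it if $i\in S$. This preserves the bounds with exponent $i-1$. Passing to the retained assortment with the same signature loses at most one more factor of $\gamma$ in each number, which proves the claim.

Since $\gamma^{2n}\le e^{\eta/2}\le1+\eta$, the family $\mathcal F=\mathcal F_n$ has the required property. $\square$
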